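# LINEAR CONTRACT DESIGN WITH PREDICTIONS AND SUBCONTRACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear contract design with predictions when the agent subcontracts. A task passes down a chain of $k$ agents, each offering a linear contract to the next, and the last agent performs it. The principal knows the costs and expected rewards of the actions only up to a factor $1+\varepsilon$. We determine how this error compounds. For rewards in $[1,R]$ with $R\ge3$, the best approximation ratio is $1+\Theta(\Phi)$ whenever $\Phi=(\varepsilon R)^{2^{-k}}(1+\ln R)^{1-(k+1)2^{-k}}$ is small, and the hidden constants are absolute. For fixed $R$, predictions have a sharp horizon at depth $\log_2\log_2(1/\varepsilon)$. A constant number of levels before it they give nearly optimal profit, and a constant number of levels after it they are nearly worthless in the worst case. Finally, we find the exact exponent of $\varepsilon$ for every depth and every number of actions. Our algorithms are deterministic, and the matching lower bounds also cover randomized algorithms.

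## 1 INTRODUCTION

In the principal-agent problem, a principal pays an agent according to the outcome of a hidden action. A linear contract pays him a fixed share of the reward. The best share depends on the costs and expected rewards of his actions, which the principal can usually only estimate.

Anonymous (2026) studies this problem when the estimates are predictions with multiplicative error. That work observes that the breakpoints, the shares at which the agent switches actions, can move far under a tiny error. It then shows that the profit can nevertheless be protected. Its algorithms are nearly optimal under accurate predictions and lose at most a factor $R$ under arbitrary ones.

In practice, the party who signs a contract often hires someone else to do the work. This gives the breakpoints a second role: *the breakpoints of a subcontractor determine the costs of the agent who hires him.* The unstable output of one contract problem becomes the input of the next. We therefore ask how many levels of subcontracting a prediction can survive.

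Our contributions are the following.

- We give an algorithm for chains of any depth $k$ and a lower bound that matches its loss up to an absolute constant, simultaneously in the error, the reward range and the depth (Theorems 1 and 2). The number of correct digits that a prediction needs doubles with each level.
- We locate the depth at which predictions fail (Theorem 3). In a window of constant width around $\log_2\log_2(1/\varepsilon)$, the best ratio rises from nearly $1$ to nearly the best ratio achievable without predictions.
- We show that with $N$ actions the optimal loss has order $\varepsilon^{1/E(N,k)}$ for an explicit integer $E(N,k)$ (Theorems 5 and 6). This integer is $1$ for two actions, $k+1$ for three, and $2^k$ exactly when $N\ge k+2$.

### 1.1 Related Works

**Algorithms with Predictions.** Mitzenmacher & Vassilvitskii (2022) survey the area, and Agrawal et al. (2022) and Xu & Lu (2022) bring it to mechanism design. The closest work is Anonymous (2026), whose model is our case $k=1$. Optimizing the parameters in its Theorem 4 gives the ratio $1+O(\sqrt{\varepsilon R})$ for small $\varepsilon R$. We adopt its error measure, its assumptions and its robustness argument.

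**Contract Theory.** Giving the agent a small fraction of the principal's profit is a known way to absorb an error $\varepsilon$ at a loss of order $\sqrt\varepsilon$ (Carroll & Meng, 2016; Madarász & Prat, 2017; Dütting et al., 2021). Bernasconi et al. (2024) show that this order is optimal for one agent with uncertain costs. Our Lemma 1 is this argument, and iterating it naturally gives the exponent $2^{-k}$. What is new here is that one chain can realize all $k$ square roots, together with the dependence on $R$, the horizon, and the better exponents for few actions. Upper envelopes, equal-revenue instances and logarithmic bounds on welfare over profit all appear for one agent in Dütting et al. (2019).

**Chains of Intermediaries.** The reduction in Proposition 1 is the contract form of double marginalization (Spengler, 1950). Balseiro et al. (2021) characterize equilibria in chains of advertising intermediaries. Hinnosaar (2019) studies sequential pricing with known smooth demand, where deeper networks involve higher derivatives of demand. Walton & Carroll (2022) identify hierarchies in which linear contracts are max-min optimal. Bai et al. (2025) bound the profit lost to one intermediary who runs an auction. Our benchmark is the best contract for the same chain, so we measure only the loss caused by prediction error. We know of no earlier bounds on how that loss depends on depth.

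## 2 SETUP

An *instance* consists of $N\ge2$ actions. Action $i$ has expected reward $R_i\in[1,R]$ and cost $c_i\in[0,R]$, where $R>1$. As in Anonymous (2026), action 1 has cost $0$, and no action is dominated by another with weakly higher reward and weakly lower cost. In particular, action 1 has the smallest reward. Two outcomes, with rewards $1$ and $R$, suffice to realize any instance.

**Chain.** Player $0$ is the principal and players $1,\dots,k$ are agents. The principal gives agent 1 a share $\alpha\in[0,1]$ of the reward. An agent $j<k$ who holds share $\alpha$ passes on a share $\beta\in[0,\alpha]$ and keeps $\alpha-\beta$. This is a linear contract on his own income. Agent $k$ chooses an action and bears its cost. All agents know the instance and break ties toward the higher reward.

**Incentivized Reward.** Let $u_j(\alpha)$ be the utility of player $j$ when holding share $\alpha$, and let $\rho_j(\alpha)$ be the resulting expected reward. Backward induction gives

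$$u_k(\alpha)=\max_i\{\alpha R_i-c_i\},\qquad u_{j-1}(\alpha)=\max_{0\le\beta\le\alpha}(\alpha-\beta)\rho_j(\beta),\tag{1}$$

and $\rho_j(\alpha)$ is the largest reward among the maximizers defining $u_j(\alpha)$. For the analysis, we use these definitions for all $\alpha\ge0$.

**Profit of the Principal.** Contract $\alpha$ earns $p(\alpha)=(1-\alpha)\rho_1(\alpha)$. The optimal profit is $p^*=u_0(1)\ge p(0)\ge1$.

### 2.1 Prediction

The principal knows $k$, $R$, an error bound $\varepsilon\in(0,1]$, and a predicted instance $(\hat{\boldsymbol R},\hat{\boldsymbol c})$ on the same actions. Hats denote quantities computed from the prediction, and $\hat p=\hat u_0(1)$.

**Definition 1 (Prediction Error).** *A prediction is $\varepsilon$-accurate if every $\hat R_i$ and $\hat c_i$ lies between $1/(1+\varepsilon)$ and $1+\varepsilon$ times its true value.*

**Definition 2 (Approximation Ratio).** *An algorithm has approximation ratio at most $r$ if $p^*\le r\,\mathbb E[p(\alpha)]$ for every instance and every $\varepsilon$-accurate prediction, where $\alpha$ is its output. If the algorithm is randomized, agent 1 sees the realized contract.*

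*Consistency* means that this ratio tends to $1$ as $\varepsilon\to0$. *Robustness* is the ratio guaranteed when the prediction is arbitrary.

### 2.2 Collapsing the Chain

From above, a chain looks like a single agent. Complete proofs of all statements are in Appendix A.

**Proposition 1.** *Each $u_j$ is convex and piecewise linear, with $u_j(0)=0$, right derivative $\rho_j$, and $\rho_j(0)=R_1$. Suppose $\rho_j$ takes the values $s_1<\dots<s_m$, first at the shares $0=a_1<\dots<a_m$. Then player $j-1$ responds as a single agent whose actions have rewards $s_l$ and costs $a_ls_l$.*

At the bottom of the chain, an accurate prediction gives an accurate utility function.

**Proposition 2.** *For an $\varepsilon$-accurate prediction, $|u_k(\alpha)-\hat u_k(\alpha)|\le2\varepsilon R\alpha$ for all $\alpha\ge0$.*

## 3 THE CHALLENGE OF COMPOUNDING SENSITIVITY

We illustrate the difficulty with a continuum of actions and unnormalized costs. The proofs use only instances as defined above.

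Give the last agent a free action of reward $1$ and, for each $x\in[2,R]$, an action of reward $x$ and cost $x^2$. Reward $x$ is first incentivized at share $2x$. The agent above him therefore has costs $2x^2$, which is the same instance rescaled.

Now lower the cost of the top action to $(1-\varepsilon)R^2$. Its breakpoint becomes

$$\max_{2\le x<R}\frac{(1-\varepsilon)R^2-x^2}{R-x}=2R(1-\sqrt\varepsilon),$$

provided that the maximizer $x=R(1-\sqrt\varepsilon)$ is at least $2$. The agent above now responds as if he had the rescaled instance with a discount of $\sqrt\varepsilon$ on the top action. The same step then applies to him. A discount of $10^{-8}$ at the bottom becomes a discount of ten percent three levels up.

This example leaves two issues open. It does not have the worst dependence on $R$, which we find in Section 4. It also uses a new action at each level, and Section 5 determines what happens when the actions run out.

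## 4 COLLAPSE AND RAISE

Our first algorithm solves the predicted chain and then gives away a fraction of the principal's remaining share. Define

$$\Lambda=1+\ln R,\qquad \Phi=(\varepsilon R)^{2^{-k}}\Lambda^{1-(k+1)2^{-k}}.$$

> **Algorithm 1** Collapse and Raise
>
> **Require:** $(\hat{\boldsymbol R},\hat{\boldsymbol c}),k,R,\varepsilon$
> 1. Compute $\hat\rho_k,\dots,\hat\rho_1$ using Proposition 1.
> 2. Find $\hat\alpha\in[0,1]$ maximizing $(1-\hat\alpha)\hat\rho_1(\hat\alpha)$.
> 3. Set $\alpha\leftarrow\hat\alpha+4\Phi(1-\hat\alpha)$.
> 4. **Return** $\alpha$ if $\alpha\le1-1/R$, and $0$ otherwise.

After sorting, each level needs one upper-envelope computation. Given $\Phi$, the algorithm uses $O(N\log N+kN)$ arithmetic operations.

The analysis tracks the errors $D_j=\max_{\alpha\in[0,1]}|u_j(\alpha)-\hat u_j(\alpha)|$. The first lemma passes an error up one level, and the second compares the utilities at adjacent levels.

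**Lemma 1.** *Let $\hat\beta$ be an optimal predicted offer of player $j-1$ at share $\alpha\in[0,1]$. For $\lambda\in(0,1]$, the offer $\beta=\hat\beta+\lambda(\alpha-\hat\beta)$ satisfies*

$$(\alpha-\beta)\rho_j(\beta)\ge(1-\lambda)\big(\hat u_{j-1}(\alpha)-2D_j/\lambda\big).$$

*Moreover, $\big|\sqrt{u_{j-1}(\alpha)}-\sqrt{\hat u_{j-1}(\alpha)}\big|\le\sqrt{2D_j}$.*

**Lemma 2.** *In every instance, $u_j(1)\le\Lambda\,u_{j-1}(1)$.*

**Theorem 1 (Approximation Ratio).** *If $\Phi<1/16$, Algorithm 1 has approximation ratio at most $1/(1-16\Phi)$.*

Every factor in $\Phi$ is necessary, including the power of the logarithm.

**Theorem 2 (Impossibility Result).** *For all $k\ge1$, $R\ge3$ and $\varepsilon\in(0,1]$, every randomized algorithm has approximation ratio at least $1+\min\{\Phi,1\}/264$. This holds even if the rewards are predicted exactly.*

*Proof Sketch.* We choose the costs so that the collapsed chain is an equal-revenue instance. We then lower the principal's last breakpoint and compute, level by level, the change below that would cause this. The required change is essentially squared at each level, so at the bottom it fits within the prediction error. After a small rescaling of the costs, the original and the changed instance require different contracts. □

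**Remark 1 (Consistency).** *Algorithm 1 is consistent at every fixed depth. For $R\ge3$ and $\xi<1/264$, Theorems 1 and 2 show that the largest error permitting ratio $1+\xi$ is*

$$\varepsilon=\frac{\Lambda^{k+1}}{R}\left(\frac{\Theta(\xi)}{\Lambda}\right)^{2^k},$$

*where the hidden constants are absolute.*

Theorem 2 shows that a deep chain forces some loss. The next theorem shows that it removes essentially the whole worst-case benefit of the prediction.

**Theorem 3 (Prediction Horizon).** *For every $R>1$ and $\delta\in(0,1)$ there is a constant $K=K(R,\delta)$ with the following property. Let $\varepsilon\le1/2$ and $H=\log_2\log_2(1/\varepsilon)$.*

*(1) If $k\le H-K$, Algorithm 1 has approximation ratio at most $1+\delta$.*

*(2) If $k\ge H+K$, every deterministic algorithm has ratio at least $R-\delta$, and every randomized algorithm has ratio at least $\frac{R\ln R}{R-1}-\delta$.*

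*The ratios $R$ and $\frac{R\ln R}{R-1}$ are attained, respectively, by a deterministic and a randomized algorithm that ignore the prediction.*

Robustness, in contrast, does not deteriorate with depth.

**Theorem 4 (Robustness).** *At every depth, every contract $\alpha\in[0,1-1/R]$ earns at least $p^*/R$. Hence Algorithm 1 has ratio at most $R$ under arbitrary predictions.*

## 5 GAP-ADAPTIVE RAISE

In this section we fix the number of actions. The relevant quantity is

$$E(N,k)=\max\Big\{\prod_{l=1}^{N-2}(m_l+1)\ :\ m_l\in\mathbb Z_{\ge0},\ \sum_l m_l\le k\Big\}.$$

The maximum splits the $k$ levels as evenly as possible into $N-2$ groups.

| $E(N,k)$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $N=2$ | 1 | 1 | 1 | 1 | 1 |
| $N=3$ | 2 | 3 | 4 | 5 | 6 |
| $N=4$ | 2 | 4 | 6 | 9 | 12 |
| $N=5$ | 2 | 4 | 8 | 12 | 18 |
| $N\ge k+2$ | 2 | 4 | 8 | 16 | 32 |

The idea is as follows. If two rewards differ by $\Delta$, an error $x$ moves their breakpoint by about $x/\Delta$. Confusing the two actions, however, costs only about $\Delta$. A gap can therefore amplify the error only until the error reaches the size of the gap. The largest gap amplifies by only a constant, because if it is small then all optimal offers are proportionally small.

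Let $\Delta_1\le\dots\le\Delta_{N-1}$ be the differences between consecutive predicted rewards, divided by $R$ and sorted. We call them *gaps*, and define

$$\varphi(x)=\max\Big(\{x\}\cup\big\{\min\{\Delta_l,x/\Delta_l\}:1\le l\le N-2\big\}\Big).$$

> **Algorithm 2** Gap-Adaptive Raise
>
> **Require:** $(\hat{\boldsymbol R},\hat{\boldsymbol c}),k,R,\varepsilon$
> 1. Compute $\hat\alpha$ as in Algorithm 1.
> 2. Set $x_k\leftarrow\varepsilon$, and $x_{j-1}\leftarrow\varphi(x_j)$ for $j=k,\dots,1$.
> 3. Set $\eta_j\leftarrow2R(5NR)^{k-j}x_j$ for $j=0,\dots,k$.
> 4. Let $\Gamma$ be the smallest gap exceeding $x_0$, or $\Delta_{N-1}$ if there is none.
> 5. Set $s\leftarrow4\eta_1/(R\Gamma)$. Set $\alpha\leftarrow(1+s)\hat\alpha$ if $s\le1$, and $\alpha\leftarrow0$ otherwise.
> 6. **Return** $\alpha$ if $\alpha\le1-1/R$, and $0$ otherwise.

The operation count is again $O(N\log N+kN)$, and Theorem 4 gives robustness $R$. The next two lemmas show that $\varphi$ controls the error and bound its iterates.

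**Lemma 3.** *For an $\varepsilon$-accurate prediction, $|u_j(\alpha)-\hat u_j(\alpha)|\le\eta_j\alpha$ for all $j$ and all $\alpha\ge0$. Moreover, Algorithm 2 earns at least $\hat p-\eta_0$.*

**Lemma 4.** *For any gaps, $x_0\le\varepsilon^{1/E(N,k)}$.*

**Theorem 5 (Approximation Ratio).** *On instances with $N$ actions, Algorithm 2 has approximation ratio at most $1+8R^2(5NR)^k\,\varepsilon^{1/E(N,k)}$.*

**Theorem 6 (Impossibility Result).** *For all $N\ge2$, $k\ge1$ and $R>1$ there is $C>0$ such that, for every $\varepsilon\in(0,1]$, every randomized algorithm has approximation ratio at least $1+C\varepsilon^{1/E(N,k)}$ on instances with $N$ actions. This holds even if the rewards are predicted exactly.*

**Remark 2 (Consistency).** *For one agent, three actions already give the worst exponent. In a chain, each further action worsens the exponent until there are $k+2$ of them. For fixed $N$, the integer $E(N,k)$ grows only like $k^{N-2}$.*

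## 6 CONCLUSIONS

We determined how prediction error passes through a chain of linear contracts. In the worst case each level takes a square root of the error, and predictions lose their value near depth $\log_2\log_2(1/\varepsilon)$. With few actions the error grows more slowly, at an exactly determined exponent.

**Open Questions.** The constants in Theorems 5 and 6 do not match, and we have not determined how the width of the window in Theorem 3 depends on $R$. It would also be interesting to allow general contracts, or intermediaries who hold private predictions of their own.

## A OMITTED PROOFS

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* A maximum of finitely many affine functions is convex and piecewise linear, and its right derivative is the largest maximizing slope. This gives the first statement for $j=k$.

Suppose it holds for $j$. An offer $\beta>\alpha$ has negative payoff and the offer $0$ does not, so the constraint $\beta\le\alpha$ in (1) can be dropped. The cheapest offer producing $s_l$ is $a_l$. Hence $u_{j-1}(\alpha)=\max_l\{\alpha s_l-a_ls_l\}$, with the same tie-breaking rule. Only the action with reward $s_1=R_1$ is free, which completes the induction. □

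*Proof of Proposition 2.* A true best response $i$ has nonnegative utility, so $c_i\le\alpha R$. Therefore

$$\hat u_k(\alpha)\ge\alpha(R_i-\varepsilon R)-(1+\varepsilon)c_i\ge u_k(\alpha)-2\varepsilon R\alpha.$$

The other direction is symmetric. □

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By convexity of $u_j$ and $\hat u_j$,

$$(\beta-\hat\beta)\rho_j(\beta)\ge u_j(\beta)-u_j(\hat\beta)\ge(\beta-\hat\beta)\hat\rho_j(\hat\beta)-2D_j=\lambda\hat u_{j-1}(\alpha)-2D_j.$$

Multiplying by $(1-\lambda)/\lambda$ gives the first statement.

Let $v=\hat u_{j-1}(\alpha)$. If $0<2D_j<v$, the choice $\lambda=\sqrt{2D_j/v}$ gives $u_{j-1}(\alpha)\ge(1-\lambda)^2v$, that is, $\sqrt{u_{j-1}(\alpha)}\ge\sqrt v-\sqrt{2D_j}$. This inequality is trivial if $2D_j\ge v$, and follows by letting $\lambda\to0$ if $D_j=0$. Exchanging the two instances gives the other direction. □

*Proof of Lemma 2.* Let $v=u_{j-1}(1)\in[1,R]$. By (1), $\rho_j(\beta)\le\min\{R,v/(1-\beta)\}$ for $\beta<1$. Integrating over $[0,1]$ gives $u_j(1)\le v(1+\ln(R/v))\le\Lambda v$. □

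### A.3 Proof of Theorem 1

*Proof.* Let $M=\max\{p^*,\hat p\}\ge1$. By Lemma 2, both $u_{j-1}$ and $\hat u_{j-1}$ are at most $\Lambda^{j-1}M$ on $[0,1]$. Lemma 1 then gives $D_{j-1}\le\sqrt{8\Lambda^{j-1}MD_j}$.

Define $d_k=2\varepsilon R$ and $d_{j-1}=\sqrt{8\Lambda^{j-1}d_j}$. By Proposition 2 and induction, $D_j\le d_jM$. Since

$$\sum_{j=1}^k(j-1)2^{-j}=1-(k+1)2^{-k},\tag{2}$$

we have

$$\sqrt{8d_1}=d_0=(2\varepsilon R)^{2^{-k}}\prod_{j=1}^k(8\Lambda^{j-1})^{2^{-j}}\le8\Phi.$$

With $\lambda=4\Phi<1/4$, this gives $2D_1\le\lambda^2M$.

Apply Lemma 1 to the principal, who holds share $1$. Its second statement gives $\hat p\ge(1-\lambda)^2M$. By its first statement, the contract in line 3 earns at least

$$(1-\lambda)(\hat p-\lambda M)\ge(1-\lambda)(1-3\lambda)M\ge(1-4\lambda)p^*.$$

A contract above $1-1/R$ earns less than $1\le p(0)$, so line 4 cannot reduce the profit. □

### A.4 Instances for the Impossibility Results

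Fix rewards $1=R_1<\dots<R_N=R$. Given numbers $0=a_1^j<\dots<a_N^j$ for $j=1,\dots,k$, put

$$c_i^j=\sum_{h=2}^i(R_h-R_{h-1})a_h^j.\tag{3}$$

Superscripts on $a$, $c$ and $U$ denote levels. An agent with costs $c^j$ switches to action $i$ exactly at share $a_i^j$.

If $c_i^{j-1}=R_ia_i^j$ for all $i$ and all $2\le j\le k$, we call the actions with costs $c=c^k$ a *ladder*. By Proposition 1, in a ladder $\rho_j$ first equals $R_i$ at $a_i^j$. We write $b_j=a_N^j$ for $j\le k$ and $b_{k+1}=c_N/R$. We check the bound $c_N\le R$ for each ladder that we use.

The next lemma computes a change of costs that moves the principal's last breakpoint to any chosen smaller value.

**Lemma 5.** *Take a ladder and $t_1\in(0,b_1]$. Define $t_{j+1}=t_j-u_j(t_j)/R$ and $G_j=R(b_j-t_j)$. Then $0<t_j\le b_j$ for $j\le k+1$, and*

$$G_{j+1}\le G_j\big(1-\rho_j(t_j)/R\big)\qquad(1\le j\le k).\tag{4}$$

*There is an instance with the same rewards in which $\rho_1'=\rho_1$ on $[0,t_1)$ and $\rho_1'=R$ on $[t_1,\infty)$. If $G_{k+1}\le\varepsilon c_N/2$, the ladder is an $\varepsilon$-accurate prediction of this instance.*

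*Proof.* We have $u_j(b_j)=Rb_j-c_N^j=R(b_j-b_{j+1})$. Hence

$$t_{j+1}=\int_0^{t_j}(1-\rho_j/R),\qquad b_{j+1}=\int_0^{b_j}(1-\rho_j/R).\tag{5}$$

The integrand is nonnegative, nonincreasing, and positive near $0$. This gives $0<t_j\le b_j$ by induction, and subtracting the two integrals gives (4).

Let $R_m=\rho_k(t_k)$ and $\ell(x)=t_kx-u_k(t_k)$. Then $\ell(R_i)\le c_i$ for all $i$, with equality at $m$. Set $c_i'=c_i$ for $i\le m$ and $c_i'=\ell(R_i)$ for $i\ge m$. These costs start at $0$ and increase strictly, and $c_N'=Rt_{k+1}=c_N-G_{k+1}$.

Let $\kappa=c_N'/c_N\le1$. The quantity $\kappa c_i-\ell(R_i)$ is convex as a function of $R_i$ and is nonpositive at $i=m$ and $i=N$. Thus $\kappa c_i\le c_i'\le c_i$ for all $i$. If $G_{k+1}\le\varepsilon c_N/2$, then $\kappa\ge1-\varepsilon/2\ge1/(1+\varepsilon)$, which proves accuracy.

It remains to compute the responses. We claim that, for $j=k,\dots,1$,

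$$u_j'(\alpha)=\max\{u_j(\alpha),\,R(\alpha-t_{j+1})\}.\tag{6}$$

The two terms agree at $t_j$, and the second has the largest possible slope. So (6) implies that $\rho_j'=\rho_j$ below $t_j$ and $\rho_j'=R$ from $t_j$ on.

For $j=k$, an action $i\ge m$ now has utility $u_k(t_k)+R_i(\alpha-t_k)$, which is largest at $i=m$ or $i=N$. Action $m$ is unchanged and no cost has increased, so (6) holds. If (6) holds for $j$, substituting the resulting $\rho_j'$ into (1) gives $u_{j-1}'(\alpha)=\max\{u_{j-1}(\alpha),R(\alpha-t_j)\}$. This is (6) for $j-1$. □

**The Equal-Revenue Ladder.** On any reward grid, set $c_i^0=R_i-1$. For every $j\ge1$, set $a_i^j=c_i^{j-1}/R_i$ and define $c^j$ by (3). In particular, $a_i^1=1-1/R_i$. With $a_i^0=1$, formula (3) also holds for $j=0$. Put

$$w_i=1-R_{i-1}/R_i,\qquad W_i=\sum_{h=2}^iw_h,\qquad U_i^j=R_i(a_i^j-a_i^{j+1}).$$

Then $U_i^0=1$, and $U_1^j=0$ for $j\ge1$.

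**Lemma 6.** *These numbers define a ladder. Each $U_i^j$ is nondecreasing in $i$ and is at least $(W_i)^j/j!$. Moreover, for $1\le j\le k$,*

$$U_N^j=\sum_{h=2}^Nw_hU_h^{j-1},\qquad R(b_j-a_i^j)\ge\sum_{h=i+1}^Nw_hU_h^{j-1},\tag{7}$$

*and $\sum_{j>k}U_N^j\le c_N\le R-1$.*

*Proof.* Let $j\ge1$ and $i\ge2$. By (3), $R_ia_i^j-R_{i-1}a_{i-1}^j=(R_i-R_{i-1})a_i^{j-1}$. Together with $U_i^j=R_ia_i^j-c_i^j$, this gives

$$U_i^j-U_{i-1}^j=R_{i-1}(a_i^j-a_{i-1}^j)=w_iU_i^{j-1}.$$

By induction on $j$, these differences are positive. So the $a_i^j$ increase strictly in $i$, and we have a ladder. Summing the identity and using $R_{i-1}\le R$ gives (7).

The bound $U_i^j\ge(W_i)^j/j!$ follows by induction from $jw_i(W_i)^{j-1}\ge(W_i)^j-(W_{i-1})^j$. Finally, $c_N^{j-1}-c_N^j=U_N^j>0$ and $c_N^j\ge0$ for all $j\ge1$. Telescoping gives both bounds on $c_N=c_N^k$. □

**Lemma 7.** *Take an equal-revenue ladder and $0<G\le\min\{1,(R-1)/2\}$. Start Lemma 5 at $t_1=1-(1+G)/R$, so that $G_1=G$. If $G_{k+1}\le\varepsilon c_N/2$, then every randomized algorithm has ratio at least $1+G/11$ on instances with these rewards.*

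*Proof.* Let $s=G/(2(R-1))$. Multiply all costs of the ladder, and of the instance from Lemma 5, by $1+s$. Call the results $A$ and $B$. The costs remain at most $R$, and all breakpoints at all levels are multiplied by $1+s$. The prediction $A$ is $\varepsilon$-accurate for both instances.

Write a contract as $\alpha=(1+s)t$. In $A$ it produces reward at most $1/(1-t)$, and so earns at most $1-st/(1-t)$. Thus the optimum in $A$ is $1$, and a contract with $t\ge t_1$ earns at most

$$1-s\,\frac{R-1-G}{1+G}\le1-\frac G8.$$

In $B$, a contract with $t<t_1$ earns the same as in $A$, hence at most $1$. The contract with $t=t_1$ earns $R-(1+s)(R-1-G)\ge1+G/2$.

Suppose the algorithm chooses $t\ge t_1$ with probability $\pi$. It obtains at most a fraction $1-\pi G/8$ of the optimum in $A$. In $B$ it obtains at most a fraction

$$\pi+\frac{1-\pi}{1+G/2}\le1-\frac{(1-\pi)G}{3}.$$

Since $\max\{\pi/8,(1-\pi)/3\}\ge1/11$, the lemma follows. □

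### A.5 Proof of Theorem 2

*Proof.* Let $G=\min\{\Phi,1\}/24$ and $L=\ln R>1$. Take the equal-revenue ladder on the grid $R_i=R^{(i-1)/(N-1)}$. All $w_i$ equal a common value $w$. As $N\to\infty$, we have $w\to0$ and $W:=W_N=(N-1)w\to L$. By Lemma 7, it suffices to show that $G_{k+1}\le\varepsilon c_N/2$ for large $N$.

Suppose $\rho_j(t_j)=R_i$ with $i<N$, and let $y=(N-i-1)w$. Then $1-R_i/R\le w+y$. Since $t_j<a_{i+1}^j$, Lemma 6 gives

$$G_j\ge\sum_{h=i+2}^NwU_h^{j-1}\ge\frac{N-i-1}{N-1}\,U_N^j\ge\frac{yW^{j-1}}{j!}.$$

The middle step holds because the sum contains the largest $N-i-1$ of the $N-1$ terms of $U_N^j$ in (7). By (4),

$$G_{j+1}\le G_j\big(w+j!\,G_j/W^{j-1}\big).$$

This also holds when $\rho_j(t_j)=R$, since then $G_{j+1}=0$.

Consequently $\limsup_{N\to\infty}G_{k+1}\le g_{k+1}$, where $g_1=G$ and $g_{j+1}=j!\,g_j^2/L^{j-1}$. By (2),

$$g_{k+1}^{\,2^{-k}}=G\,L^{-(1-(k+1)2^{-k})}\prod_{j=1}^k(j!)^{2^{-j}}.$$

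The product is less than $3$. Indeed, by Jensen's inequality its logarithm is less than

$$\sum_{i\ge2}2^{1-i}\ln i\le\ln\sum_{i\ge2}2^{1-i}i=\ln3.$$

Using $G\le\Phi/24$ and $\Lambda\le2L$, we obtain $g_{k+1}<\varepsilon R/4^{2^k}$.

On the other hand, Lemma 6 gives

$$\liminf_{N\to\infty}c_N\ge\sum_{j>k}\frac{L^j}{j!}=R\,\Pr[\mathrm{Poisson}(L)>k]\ge R\,\Pr[\mathrm{Poisson}(1)>k]\ge\frac{R}{e\,(k+1)!}.$$

By induction, $2e\,(k+1)!\le4^{2^k}$ for all $k\ge1$. Hence $G_{k+1}\le\varepsilon c_N/2$ for all large $N$. □

### A.6 Proof of Theorem 3

*Proof.* If $k\le H-K$, then $\Phi\le\sqrt R\,\Lambda\,2^{-2^K}$. Statement (1) follows from Theorem 1 for large $K$.

For statement (2), let $\tau=\delta/R$. We construct a single prediction that is $\varepsilon$-accurate, for every $t\in[\tau,1]$, for some instance with

$$\rho_1'(\alpha)=1\ \text{ for }\alpha<t,\qquad\rho_1'(\alpha)=R\ \text{ for }\alpha\ge t.\tag{8}$$

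**(i) The prediction.** Let $q=2R/(R-1)>2$, $R_1=1$ and $R_2=q/(q-1)<R$. Take a geometric grid from $R_2$ to $R_N=R$, fine enough that its step $w=1-R_{i-1}/R_i$ is at most $\min\{\varepsilon/2,1/(4q)\}$. Put

$$a_1=0,\qquad a_2=1,\qquad a_i=a_{i-1}\frac{1-w}{1-qw}\quad(i\ge3).$$

Induction on $i$ gives $\sum_{h=2}^i(R_h-R_{h-1})a_h=R_ia_i/q$. Hence $a_i^j=a_i/q^{j-1}$ defines a ladder, in which $\rho_1=1$ on $[0,1)$.

Let $b=a_N$, so that $b_j=b/q^{j-1}$ for $j\le k+1$. Since $(N-2)w\le\ln R$, we have $b\le e^{2qw(N-2)}\le R^{2q}$. In particular, $c_N=Rb/q^k\le R$ once $K$ is large. Since $q>2$, we also have $a_{i-1}/a_i\le1-w$ for $i\ge3$, and therefore

$$a_i/b\le R_i/R\qquad(i\ge2).\tag{9}$$

**(ii) The true instances.** Apply Lemma 5 with $t_1=t\in[\tau,1]$. Put $y_j=q^{j-1}t_j$ and $z_j=1-y_j/b=G_j/(Rb_j)$. We need $z_{k+1}\le\varepsilon/2$.

By (5), $y_{j+1}=F(y_j)$, where $F(y)=q\int_0^y(1-\rho_1/R)$. This function is concave and nondecreasing, equals $2y$ on $[0,1]$, and fixes $b$. Thus $b\ge2$, $F(y)\ge y$ on $[0,b]$, and $z_j$ is nonincreasing.

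After $\lceil\log_2(1/\tau)\rceil$ steps we have $y_j\ge1$. On $[1,b]$ the function $F$ lies above its chord, so from then on

$$z_{j+1}\le\Big(1-\frac1{b-1}\Big)z_j\le(1-R^{-2q})z_j.$$

Hence $y_j\ge1$ and $z_j\le1/(4q)$ after a number of steps $K_0$ that depends only on $R$ and $\delta$.

At any later step, suppose $\rho_j(t_j)=\rho_1(y_j)=R_i$ with $i<N$. Then $i\ge2$ and $y_j<a_{i+1}$, so (9) gives $R_i/R\ge(1-w)(1-z_j)$. By (4),

$$z_{j+1}\le qz_j(z_j+w),$$

which also holds if $i=N$. As long as $z_j>w$, this implies $2qz_{j+1}\le(2qz_j)^2$. After $\lceil H\rceil$ further steps, $z_j\le\max\{w,2^{-2^H}/(2q)\}\le\varepsilon/2$. This gives (8) when $K\ge K_0+1$.

**(iii) Deterministic algorithms.** We now argue as in Theorem 2 of Anonymous (2026). The output $\alpha=1$ earns nothing. Given an output $\alpha<1$, choose $t=\alpha+\tau(1-\alpha)$ in (8). The algorithm earns $1-\alpha$, while $p^*\ge(1-\tau)(1-\alpha)R$. The ratio is at least $R-\delta$.

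**(iv) Randomized algorithms.** Draw $v\in[1/R,1]$ with $\Pr[v\ge x]=(1/x-1)/(R-1)$ on this interval, and take $t=\max\{1-v,\tau\}$. In expectation, any contract $1-x$ earns at most $x(1+(R-1)\Pr[v\ge x])\le1$. The expected optimum is at least

$$R(\mathbb E[v]-\tau)=\frac{R\ln R}{R-1}-\delta.$$

Averaging the inequality of Definition 2 over $v$ proves the bound.

**(v) Ignoring the prediction.** The contract $0$ has ratio at most $R$. For the randomized bound we use the log-uniform distribution familiar from robust pricing (cf. Eren & Maglaras, 2010). Draw $x=1-\alpha$ with density $1/(x\ln R)$ on $[1/R,1]$.

Let an optimal contract be $1-v$ and let it produce reward $Q$. Then $p^*=vQ\ge1$, so $v\ge1/R$. The reward is at least $Q$ when $x\le v$, and at least $1$ otherwise. The expected profit is therefore at least

$$\frac{Q(v-1/R)+1-v}{\ln R}=\frac{vQ(1-1/R)+(1-v)(1-Q/R)}{\ln R}\ge\frac{R-1}{R\ln R}\,p^*.\qquad\square$$

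### A.7 Proof of Theorem 4

*Proof.* By Proposition 1, $\rho_1$ is nondecreasing, so the argument of Anonymous (2026) applies. Let $\alpha^*$ be optimal. If $\alpha\le\alpha^*$, then $p(\alpha)\ge1-\alpha^*\ge p^*/R$. If $\alpha^*<\alpha\le1-1/R$, then $p(\alpha)\ge\rho_1(\alpha^*)/R\ge p^*/R$. □

### A.8 Proof of Lemma 3

*Proof.* Proposition 2 is the case $j=k$. Assume the bound for some $j\ge1$. Write $x=x_j$, $y=x_{j-1}$ and $\eta=\eta_j=Cx$, where $C=2R(5NR)^{k-j}$. Then $\varepsilon\le x\le y$, $\eta\ge2\varepsilon R$ and $\eta_{j-1}=5NRCy$.

Let $\Gamma$ be the smallest gap exceeding $y$, or $\Delta_{N-1}$ if there is none. Every gap smaller than $\Gamma$ is at most $y$. Put $s=4\eta/(R\Gamma)$. Let $S$ be the length of the smallest interval containing all true and predicted rewards. We first show that

$$\min\{s,1\}\,S\le4NCy.\tag{10}$$

If $\Gamma<\Delta_{N-1}$, then $\Gamma=\Delta_l>y$ for some $l\le N-2$. Since $y=\varphi(x)$, this forces $x/\Gamma\le y$. Using $S\le R$, we get $sS\le4Cy$. If $\Gamma=\Delta_{N-1}$, then $S\le(N-1)R\Gamma+2\varepsilon R$. The left side of (10) is then at most $4(N-1)\eta+\eta\le4NCy$.

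Now label the true and the predicted instance by $\circ$ and $\prime$, in either order. Let $\beta^\circ$ be an optimal offer of player $j-1$ at share $\alpha$ in the first instance. Define $\beta=(1+s)\beta^\circ$ if $s\le1$, and $\beta=0$ otherwise. We claim that

$$(\alpha-\beta)\rho_j'(\beta)\ge u_{j-1}^\circ(\alpha)-\eta_{j-1}\alpha.\tag{11}$$

**(i) $s>1$.** The offer $0$ earns $\alpha R_1'\ge u_{j-1}^\circ(\alpha)-\alpha S$, and (10) gives (11).

**(ii) $s\le1$.** We first prove that

$$\rho_j'(\beta)\ge\rho_j^\circ(\beta^\circ)-NRy.\tag{12}$$

If $\beta^\circ=0$, both rewards belong to action 1 and differ by at most $\varepsilon R\le Ry$. Otherwise, convexity and the induction hypothesis give

$$\rho_j'(\beta)\ge\frac{u_j'(\beta)-u_j'(\beta^\circ)}{s\beta^\circ}\ge\rho_j^\circ(\beta^\circ)-\frac{(2+s)\eta}{s}\ge\rho_j^\circ(\beta^\circ)-\frac34R\Gamma.$$

Let $h$ and $i$ be the actions producing $\rho_j'(\beta)$ and $\rho_j^\circ(\beta^\circ)$, respectively. One of these rewards is a predicted reward, and the other is within $\varepsilon R$ of its prediction. Since $\varepsilon R\le\eta/2\le R\Gamma/8$, we get $\hat R_i-\hat R_h<R\Gamma$.

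If this difference is positive, every gap between the two predicted rewards is smaller than $\Gamma$, and hence at most $y$. So in all cases $\hat R_i-\hat R_h\le(N-1)Ry$. Returning to the true reward loses at most $\varepsilon R\le Ry$, which proves (12).

The offer $\beta^\circ$ is at least as good as $0$ in its own instance. Therefore

$$\beta^\circ\le\beta^\circ\rho_j^\circ(\beta^\circ)\le\alpha\big(\rho_j^\circ(\beta^\circ)-R_1^\circ\big)\le\alpha S.$$

Combining this with (12) and (10),

$$\begin{aligned}(\alpha-\beta)\rho_j'(\beta)&=(\alpha-\beta^\circ)\rho_j'(\beta)-s\beta^\circ\rho_j'(\beta)\\&\ge u_{j-1}^\circ(\alpha)-\alpha NRy-\alpha sSR\\&\ge u_{j-1}^\circ(\alpha)-5NRCy\,\alpha.\end{aligned}$$

This proves (11).

The left side of (11) is at most $u_{j-1}'(\alpha)$. This is true even if $\beta>\alpha$, since it is then negative. Using both orders of the instances completes the induction.

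Finally, take $j=1$ and $\alpha=1$, and let $\circ$ be the prediction. Then $\beta$ is the value computed in line 5 of Algorithm 2, and (11) gives $(1-\beta)\rho_1(\beta)\ge\hat p-\eta_0$. If $\beta>1-1/R$, the left side is less than $1\le p(0)$, so line 6 preserves the bound. □

### A.9 Proof of Lemma 4

*Proof.* The case $\varepsilon=1$ is immediate. Otherwise every $x_j$ is less than $1$, because every gap is. Put $y_j=\ln(1/x_j)$ and $h_l=\ln(1/\Delta_l)>0$, so that $0<y_0\le\dots\le y_k$.

Charge each step with $x_{j-1}>x_j$ to an index $l\le N-2$ for which $x_{j-1}=\min\{\Delta_l,x_j/\Delta_l\}$. For such a step, $y_{j-1}=\max\{h_l,y_j-h_l\}$. The interval $[y_{j-1},y_j]$ therefore lies in $[h_l,\infty)$ and has length at most $h_l$.

Suppose $m_l$ steps are charged to $l$. Their intervals have disjoint interiors and total length at most $m_lh_l$. Since $1/y$ is decreasing, its integral over their union is at most

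$$\int_{h_l}^{(m_l+1)h_l}\frac{dy}{y}=\ln(m_l+1).$$

Summing over $l$ and using $\sum_lm_l\le k$ gives $y_k/y_0\le\prod_l(m_l+1)\le E(N,k)$. As $y_k=\ln(1/\varepsilon)$, this is the claim. □

### A.10 Proof of Theorem 5

*Proof.* By Lemma 3, the profit is at least $\hat p-\eta_0\ge p^*-2\eta_0\ge(1-2\eta_0)p^*$. If $\eta_0\le1/4$, the ratio is at most $1+4\eta_0$. Otherwise Theorem 4 bounds it by $R\le4R\eta_0$. In both cases it is at most $1+4R\eta_0=1+8R^2(5NR)^kx_0$, and Lemma 4 completes the proof. □

### A.11 Proof of Theorem 6

*Proof.* Write $E=E(N,k)$ and set

$$\zeta=\frac{R-1}{2R},\qquad\chi=\frac{\zeta^{k+1}}{(k+1)!},\qquad\sigma_2=\zeta\varepsilon^{1/E},\qquad G=2^{2-N}\chi\sigma_2.$$

Then $G\le\zeta\le\min\{1/2,(R-1)/2\}$.

If $N\ge3$, choose nonnegative integers $m_2,\dots,m_{N-1}$ with sum $k$ and $\prod_i(m_i+1)=E$. For $2\le i\le N-1$, define

$$R_i=R(1-\sigma_i),\qquad\sigma_{i+1}=\tfrac12\,\sigma_i^{\,m_i+1}.$$

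For every $N\ge2$, let $R_1=1$ and $R_N=R$, and take the equal-revenue ladder on these rewards. Start Lemma 5 with $G_1=G$.

We have $R_2\ge(R+1)/2$, so $w_2\ge\zeta$. By Lemma 6, $U_i^j\ge\chi$ for $i\ge2$ and $0\le j\le k+1$, and hence $c_N\ge\chi$. For $2\le i\le N-1$, inequality (7) gives

$$R(b_j-a_i^j)\ge\chi\sum_{h>i}w_h\ge\chi(1-R_i/R)=\chi\sigma_i.$$

Thus $G_j\le\chi\sigma_i$ implies $t_j\ge a_i^j$, and so $\rho_j(t_j)\ge R_i$. By (4),

$$G_j\le\chi\sigma_i\quad\Longrightarrow\quad G_{j+1}\le\sigma_iG_j.\tag{13}$$

For $N\ge3$, divide the $k$ steps into consecutive phases $i=2,\dots,N-1$, where phase $i$ has $m_i$ steps. We claim that phase $i$ starts with $G_j\le2^{i-N}\chi\sigma_i$. This holds for $i=2$ by the choice of $G$. If it holds for $i$, then (13) applies throughout the phase, which ends with a value at most

$$2^{i-N}\chi\sigma_i^{\,m_i+1}=2^{i+1-N}\chi\sigma_{i+1}.$$

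After the last phase,

$$G_{k+1}\le\chi\sigma_N\le\chi\sigma_2^{\,E}=\chi\zeta^E\varepsilon\le\varepsilon c_N/2.$$

For $N=2$ we have $E=1$, and the same conclusion follows from $G_{k+1}\le G=\chi\zeta\varepsilon$.

Lemma 7 now gives the ratio $1+G/11$, which is the theorem with $C=2^{2-N}\chi\zeta/11$. □
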